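# HOW MANY PARTIAL LEAST SQUARES COMPONENTS CAN THE DATA REVEAL?

Claude

*Autonomous unpublished manuscript*

Partial least squares (PLS) and sparse PLS are justified by the predictor envelope model, whose dimension is the number of PLS components. We determine when high-dimensional Gaussian data can check this model. Every regression whose predictors have large effective rank, once its orientation is randomized, is close in total variation to an envelope model of small dimension. For well-conditioned predictors, one component suffices if $p\gg n^{4/3}$, $d$ components suffice if $p\gg n^{(2d+2)/(2d+1)}$, and $\lceil\log n\rceil$ components suffice if $p\gg n\log n$. We then find the largest possible power of an invariant test for $d$ components, at each alternative and with the exact constant, and give one test that attains it. Finally, we treat the sparse envelope model with $k$ active predictors. For fixed $d$ and all $k$ and $p$, we determine up to constants the sample size needed to select among $d+1$ components. Sparsity helps precisely when $k\ll p^{(2d+1)/(2d+2)}$.

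*Key words and phrases.* Partial least squares, envelope model, dimension selection, optimal test, sparsity.

## 1. Introduction.

Suppose that $n\ge2$ independent observations follow the regression model

$$Y=\beta^TX+\varepsilon,\tag{1}$$

where $X\sim N_p(0,\Sigma)$, $\Sigma$ is positive definite, and $\varepsilon$ is an independent centered normal error with positive variance. Unknown means can be removed at the cost of one observation.

Model (1) is a predictor envelope model of dimension $d$ if the smallest $\Sigma$-invariant subspace containing $\beta$ has dimension $d$. This is the population model behind PLS with $d$ components (Helland (1990), Cook, Helland and Su (2013)). Zhu and Su (2020) added row sparsity to it. They obtained consistency and oracle results for a version of sparse PLS, a method popularized by Chun and Keleş (2010). Their theory starts from a correctly specified $d$, while in practice $d$ is chosen from the data.

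Zhu and Su offer two reasons to believe the model. The first, by appeal to Diaconis and Freedman (1984), is that it should hold with probability tending to one as $p$ grows. The second is that it holds under a factor structure $\Sigma=MM^T+cI$. Taken literally, both reasons are fragile. If $\Sigma$ has distinct eigenvalues and $\beta$ is drawn independently from a density, the envelope is almost surely all of $\mathbb R^p$. An arbitrarily small perturbation of $cI$ makes the eigenvalues distinct. Thus two basic questions remain: in what sense does a high-dimensional regression have few components, and when can their number be learned?

This article gives three answers. First, the appeal to high dimension is correct in a statistical sense. Theorem 1 bounds the total variation distance between an arbitrary regression and its own $d$-component PLS truncation, with the orientation of the predictors randomized. The conclusion extends to approximate factor models. Second, Theorem 2 shows that a single explicit number governs the visibility of component $d+1$, and it gives an asymptotically uniformly most powerful invariant test. Third, Theorem 3 gives the optimal sample size for selecting the dimension of a sparse envelope. The familiar sparsity boundary $k=p^{1/2}$ turns out to begin a sequence $p^{1/2},p^{3/4},p^{5/6},\ldots$, with one term for each component.

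Section 2 recalls the model and earlier work. Section 3 states the results, Section 4 treats binary responses, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows the main text.

## 2. Review of PLS and the envelope dimension.

### 2.1. *PLS and envelopes.*

Write $\sigma_Y^2=\operatorname{Var}(Y)$ and

$$\delta=\operatorname{Cov}(X,Y)/\sigma_Y,\qquad \Delta=\operatorname{Cov}(X\mid Y)=\Sigma-\delta\delta^T.$$

We index (1) by $\theta=(\sigma_Y,\delta,\Sigma)$. The first $d$ population PLS weight vectors span

$$\mathcal K_d=\operatorname{span}(\delta,\Sigma\delta,\ldots,\Sigma^{d-1}\delta).$$

These spaces increase strictly until they reach the envelope $\mathcal E$, whose dimension we denote by $u=u(\theta)$. They are unchanged if $\Sigma$ is replaced by $\Delta$. Following Zhu and Su (2020), a predictor is *active* if some vector in $\mathcal E$ is nonzero in its coordinate.

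### 2.2. *Earlier work.*

For fixed $p$, the envelope dimension can be selected consistently (Zhang and Mai (2018)). High-dimensional PLS theory has mainly concerned prediction (Cook and Forzani (2019)). Lu, Goodhill and Hu (2026) show that a Krylov space of dimension of order $\log n$ approximates the best analytic spectral predictor when $p\asymp n$. Lenartowicz and Plisiecki (2026) propose tests for fitted PLS components. We know of no earlier optimality theory for the population dimension $u$ when $p>n$.

The closest mathematical work concerns explained variance with unknown covariance (Verzelen and Gassiat (2018), Kong and Valiant (2018)). The moment estimators (4) below, and the order of their variance, are due to Kong and Valiant. They also obtained worst-case upper and lower bounds with sample sizes of the form $p^{1-1/j}$, so exponents of this form are not new. Theorems 1 and 2 instead hold at each individual regression, and Theorem 2 identifies the exact power. Theorem 3 covers the whole range of sparsity.

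Testing $u=0$ is the classical global null problem. See Zhong and Chen (2011) for dense alternatives, and Ingster, Tsybakov and Verzelen (2010) and Collier, Comminges and Tsybakov (2017) for sparse ones. Two tools for that problem are unavailable when the null allows $d\ge1$ components. Comparison with pure noise fails, because at the critical sample size both hypotheses can be easy to distinguish from it. Gaussian approximation of the Gram matrix also fails, because it requires $p\gg n^3$ (Bubeck et al. (2016)), while our boundaries lie at or below $p=n^{4/3}$.

## 3. The number of components.

### 3.1. *Formulation.*

Let $\|\cdot\|$ denote the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We choose a common unit for the predictors so that $\|\Sigma\|\le1$, and put

$$\tau=\operatorname{tr}(\Sigma^2),\qquad h_d=\min\{\|q(\Sigma)\delta\|^2:\ q\text{ a monic polynomial of degree }d\}.$$

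Thus $\tau$ is an effective rank, and $h_d$ is the squared distance from $\Sigma^d\delta$ to $\mathcal K_d$. We have $1\ge h_0\ge h_1\ge\cdots$, and $h_d=0$ exactly when $u\le d$.

For $d\ge1$, let $P$ project onto $\mathcal K_d$ and let $Q=I-P$. The *$d$-component truncation* of $\theta$ is

$$\theta_d=(\sigma_Y,\ \delta,\ P\Sigma P+Q\Sigma Q).\tag{2}$$

This is a valid parameter, since its conditional covariance is $P\Delta P+Q\Delta Q>0$. Its envelope is $\mathcal K_d$, and its regression coefficient is the population $d$-component PLS coefficient of $\theta$.

Let $\mathbf y\in\mathbb R^n$ and $\mathbf X\in\mathbb R^{n\times p}$ be the data, and let $G=\mathbf X\mathbf X^T$. Write $\bar P_\theta$ for the law of $(\mathbf y,\mathbf XO)$, where $O$ is an independent uniformly distributed orthogonal matrix. Rotation preserves $u$, $h_d$ and the eigenvalues of $\Sigma$. In particular, $\bar P_{\theta_d}$ is a mixture of envelope models of dimension at most $d$.

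A procedure is *invariant* if it depends only on $(\mathbf y,G)$. Cross-validation of unscaled PLS is an example. An invariant procedure behaves identically under $P_\theta$ and $\bar P_\theta$. For any other procedure, $\bar P_\theta$ describes its average behavior over orientations. The conditional law of $\mathbf XO$ given $\mathbf X$ depends only on $G$. Hence $\operatorname{TV}(\bar P_\theta,\bar P_{\theta'})$ equals the total variation distance between the two laws of $(\mathbf y,G)$.

### 3.2. *Theoretical properties.*

We begin with a finite-sample bound. It makes no assumption on $\beta$ or on the small eigenvalues of $\Sigma$.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. If $\|\Sigma\|\le1$ and $\tau\ge Cn\log n$, then for every $d\ge1$,*

$$\operatorname{TV}(\bar P_\theta,\bar P_{\theta_d})\le \frac{Cn}{\tau}+\sqrt n\,h_d\Big(\frac{Cdn}{\tau}\Big)^{d+1/2}.\tag{3}$$

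The two regressions in Theorem 1 can be very different. Let $\Sigma$ have eigenvalues $1$ and $1/9$, and let $\delta$ have squared norm $0.09$ in each eigenspace. The population $R^2=\delta^T\Sigma^{-1}\delta$ is $0.9$ under $\theta$ and $0.324$ under $\theta_1$. Yet no invariant procedure separates them when $p\gg n^{4/3}$.

Strong factors make $\tau$ small, but each factor costs only one additional component.

**COROLLARY 1.** *Let $n\to\infty$ and $\Sigma=MM^T+\Psi$, where $M$ is any $p\times r$ matrix with $0\le r\le p/2$. Suppose that the eigenvalues of $\Psi$ stay in a fixed compact subset of $(0,\infty)$ and that $R^2$ is bounded away from one. Suppose also that either*

(a) *$d\ge1$ is fixed and $p/n^{(2d+2)/(2d+1)}\to\infty$, or*

(b) *$d=\lceil\log n\rceil$ and $p/(n\log n)\to\infty$.*

*Then there are parameters $\theta'$ with $u(\theta')\le r+d$ and $\operatorname{TV}(\bar P_\theta,\bar P_{\theta'})\to0$.*

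The strict factor model $MM^T+cI$ has at most $r+1$ components. By Corollary 1, every approximate factor model looks as if it had at most $r+1$ components once $p\gg n^{4/3}$, even if its true dimension is $p$.

We next construct a test of $u\le d$. Let $(n)_j=n(n-1)\cdots(n-j+1)$, and let a starred sum run over distinct indices. The statistic

$$\widehat\mu_j=\frac1{(n)_{j+2}}\sum^{*}_{i_0,\ldots,i_{j+1}}y_{i_0}G_{i_0i_1}G_{i_1i_2}\cdots G_{i_ji_{j+1}}y_{i_{j+1}}\tag{4}$$

is unbiased for $\mu_j=\sigma_Y^2\,\delta^T\Sigma^j\delta$. For $z\in[0,1]^d$, write $\prod_{a=1}^d(x-z_a)^2=\sum_{j=0}^{2d}q_j(z)x^j$. Define

$$\mathcal H_d(\mu)=\min_{z\in[0,1]^d}\sum_{j=0}^{2d}q_j(z)\mu_j,\qquad 
T_d=\frac{n^{d+1}\,\mathcal H_d(\widehat\mu)}{\sqrt2\;\widehat\sigma_Y^2\,\widehat\tau^{\,d+1/2}},$$

where $\widehat\sigma_Y^2=\|\mathbf y\|^2/n$ and $\widehat\tau=\sum_{i\ne j}G_{ij}^2/(n)_2$. The population counterpart of $T_d$ is

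$$\xi_d=\frac{n^{d+1}h_d}{\sqrt2\;\tau^{d+1/2}}.$$

Call a sequence of parameters *regular* if $\|\Sigma\|\le1$ and $\tau/(n\log n)\to\infty$ as $n\to\infty$. A sequence of tests has *asymptotic level $\alpha$* if its rejection probability is at most $\alpha+o(1)$ along every regular sequence with $u\le d$. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**THEOREM 2.** *Fix $d\ge1$ and $0<\alpha<1$. Along every regular sequence, the following statements hold.*

(a) *Level and power: $P_\theta(T_d>z_\alpha)=\Phi(\xi_d-z_\alpha)+o(1)$. In particular, this test has asymptotic level $\alpha$.*

(b) *Optimality: every sequence of tests $\phi_n$ of asymptotic level $\alpha$ satisfies*

$$\int\phi_n\,d\bar P_\theta\le\Phi(\xi_d-z_\alpha)+o(1).$$

Theorem 2 shows that $T_d$ is asymptotically most powerful among invariant tests, at all regular alternatives simultaneously. Component $d+1$ is invisible to such tests if $\xi_d\to0$, and is detected with probability tending to one if $\xi_d\to\infty$. Thus, for fixed $d$, the second term in (3) has the correct order whenever it is bounded away from zero and infinity.

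### 3.3. *Sparse PLS.*

Sparse procedures are not invariant, and sparsity can make hidden components visible. We now determine by how much, allowing all procedures.

Let $\Theta(p,k,d,\eta)$ consist of the parameters with at most $k$ active predictors that satisfy

$$\sigma_Y=1,\qquad \Sigma\le I,\qquad \Delta\ge I/3,\qquad 1\le u\le d+1,\qquad h_{u-1}\ge\eta.$$

The eigenvalue conditions are those in Theorem 4 of Zhu and Su (2020), with specific constants. The last condition keeps the final component away from zero. Let $n^*$ be the least positive sample size at which some selector $\widehat u$ has $P_\theta(\widehat u\ne u)\le\alpha$ throughout this class. Put

$$\gamma=\frac{2d+1}{2d+2},\qquad 
N_d(k,p)=\begin{cases}k\log(ep^\gamma/k),&k\le p^\gamma,\\ p^\gamma,&k>p^\gamma.\end{cases}$$

**THEOREM 3.** *Fix $d\ge1$, $0<\eta\le6^{-2d-1}$ and $0<\alpha<1/2$. There are positive constants $c,C$, depending only on $d,\eta,\alpha$, such that*

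$$c\,N_d(k,p)\le n^*\le C\,N_d(k,p)\qquad\text{for all }d+1\le k\le p.$$

*The upper bound is attained by a polynomial-time selector.*

At $d=0$, the expression $N_d$ is the known sample size for detecting a sparse signal, with its boundary at $k=p^{1/2}$. Theorem 3 moves the boundary to $p^{3/4}$ for the second component and to $p^{5/6}$ for the third. If $k\le p^{\gamma-\epsilon}$, dimension selection requires order $k\log p$ observations. If $k\ge p^\gamma$, sparsity saves at most a constant factor.

## 4. Extension to binary responses.

Zhu and Su (2020) also impose the envelope structure on generalized linear models. Theorem 1 carries over to two such models.

In the *two-class normal model*, $Y$ takes two values, coded to have mean zero and variance one, and $X\mid Y\sim N(\delta Y,\Delta)$. The regression of $Y$ on $X$ is logistic, with coefficient proportional to $\Sigma^{-1}\delta$. We define the truncation by (2), keeping the law of $Y$.

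In the *probit model*, $(Y^*,X)$ follows (1), and we observe $X$ and $Y=1\{Y^*>y_0\}$. We define the truncation and $h_d$ through the latent regression.

**COROLLARY 2.** *In both models, the truncation is a model of the same type with envelope dimension at most $d$, and Theorem 1 holds.*

## 5. Discussion.

The results support the envelope model and also limit what its apparent fit can establish. In the regimes of Corollary 1, a small envelope reproduces everything that an invariant analysis can see. For the same reason, failure to find a further component is weak evidence that it is absent. Quantities such as $R^2$ can change substantially between two models that fit equally well. Theorem 3 specifies how much sparsity, or how much data, is needed to check the dimension.

We have assumed a univariate response and normal, or conditionally normal, predictors. Theorem 2 uses a known upper bound on $\|\Sigma\|$, and the selector in Theorem 3 uses $k$ and $\eta$. Theorems 1 and 2 do not cover $\tau\asymp n$. We leave the exact power in that regime open.

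## SUPPLEMENTARY MATERIAL

Throughout, we take $\sigma_Y=1$ without loss of generality. We use four standard facts. In (F1) and (F2), $Z$ is an $m\times N$ standard Gaussian matrix with $m\le N$.

**(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt m+t$ of $\sqrt N$ (Vershynin (2012), Corollary 5.35).

**(F2)** If $m\ge2$, $N\ge m+4$ and $t\ge1$, then
$$P\{\|Z^\dagger\|\ge et\sqrt N/(N-m+1)\}\le t^{-(N-m+1)}$$
(Halko, Martinsson and Tropp (2011), Proposition 10.4).

**(F3)** Let $Z$ be a standard Gaussian vector, and let $U$ be a vector field in the Gaussian Sobolev space $W^{1,2}$. Put $\operatorname{Div}U=\langle U,Z\rangle-\operatorname{div}U$. Then $E\langle U,\nabla f\rangle=E[f\operatorname{Div}U]$ for $f\in W^{1,2}$, and
$$E(\operatorname{Div}U)^2\le E\|U\|^2+E\|\nabla U\|_F^2$$
(Nualart (2006), Section 1.3).

**(F4)** Let $I_r(f)$ be the Wick polynomial of degree $r$, in independent standard normal variables, with coefficient tensor $f$. Then $EI_r(f)^2=\sum_\pi\langle f,\pi f\rangle$, where $\pi$ permutes the $r$ indices. Suppose that $r$ is fixed and $EI_r(f_n)^2\to1$. If all contractions of the symmetrized $f_n$ with itself over $1,\ldots,r-1$ indices tend to zero in norm, then $I_r(f_n)\to N(0,1)$ in law (Nualart and Peccati (2005), Theorem 1).

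### A. Integration by parts for the Gram matrix.

For a function $F$ of a symmetric $n\times n$ matrix, let $D_{ij}F$ be its derivative in the direction $e_ie_j^T+e_je_i^T$. The entries of the symmetric operator matrix $D$ commute. We write $D^l$ for its $l$th matrix power. The chain rule gives

$$\frac{\partial}{\partial X_{ij}}F(\mathbf X\mathbf X^T)=\{(DF)\mathbf X\}_{ij}.\tag{5}$$

**LEMMA 1.** *Let $W=ym^T+Z\Lambda^{1/2}$, where $y$ and $m$ are fixed vectors, $Z$ is an $n\times N$ standard Gaussian matrix, and $\Lambda$ is diagonal with entries in $(0,1]$. Suppose that $s=\operatorname{tr}\Lambda^2\ge20n$. There is a centered symmetric random matrix $\rho$, a function of $Z$, such that*

$$E\,DF(WW^T)=E[F(WW^T)\rho],\qquad E\{\operatorname{tr}(\rho A)\}^2\le\frac{\kappa}{2s}\|A+A^T\|_F^2.\tag{6}$$

*These hold for every matrix $A$ and every smooth $F$ whose derivatives have polynomial growth. The number $\kappa=\kappa(n,s)$ is bounded by an absolute constant and tends to one as $s/n\to\infty$.*

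*Proof.* Put $V=W\Lambda^{1/2}$, $B=VV^T$ and $b=\lambda_{\min}(B)$.

We first bound negative moments of $b$. Projecting the rows of $V$ orthogonally to $\Lambda^{1/2}m$ removes their means and can only decrease $B$. The resulting Gram matrix has the law of $\sum_j\omega_jg_jg_j^T$, where the $g_j$ are independent $N(0,I_n)$, $0\le\omega_j\le1$ and $\sum_j\omega_j\ge s-1$.

For $a>0$, the function $\omega\mapsto E\lambda_{\min}(\sum_j\omega_jg_jg_j^T)^{-a}$ is symmetric, decreasing and convex, because $\lambda_{\min}$ is concave. Decrease $\omega$ until its sum is $N_0=\lfloor s\rfloor-1$. It is then a convex combination of zero-one vectors with $N_0$ ones. Hence $Eb^{-a}\le Eb_0^{-a}$, where $b_0$ is the smallest eigenvalue of a standard $n\times n$ Wishart matrix with $N_0$ degrees of freedom.

By (F2), $N_0/b_0$ has a uniformly bounded third moment. By (F1), it tends to one in probability as $s/n\to\infty$. Therefore

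$$\kappa=\frac s2\,E\{b_0^{-1}+(s+n)b_0^{-2}\}$$

has the stated properties.

For symmetric $H$, define $U_H=\frac12HB^{-1}V$. The derivative of $WW^T$ with respect to $Z$ in this direction is $U_HV^T+VU_H^T=H$. Also $\|U_H\|_F^2\le\|H\|_F^2/(4b)$.

Let $\Pi=V^TB^{-1}V$. Since $dV=dZ\,\Lambda$,

$$2\,dU_H=HB^{-1}\,dZ\,\Lambda(I-\Pi)-HB^{-1}V\Lambda\,dZ^T\,B^{-1}V.$$

The two linear maps of $dZ$ have orthogonal ranges. Their squared Hilbert–Schmidt norms are at most $\|H\|_F^2s/b^2$ and $\|H\|_F^2n/b^2$. Thus

$$E\|U_H\|_F^2+E\|\nabla U_H\|_F^2\le\kappa\|H\|_F^2/(2s).$$

The field $U_H$ is smooth outside $\{\operatorname{rank}V<n\}$, an algebraic set of codimension $N-n+1\ge2$. Almost every line parallel to a coordinate axis misses this set, so $U_H\in W^{1,2}$. Set $\rho_{ij}=\operatorname{Div}U_{e_ie_j^T+e_je_i^T}$. Then $\operatorname{tr}(\rho A)=\operatorname{Div}U_{A+A^T}$, and (F3) completes the proof. ∎

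We handle higher derivatives by assigning one derivative to each of several independent summands. This device is familiar in Fisher information bounds for sums; see Bobkov, Chistyakov and Götze (2014).

A *test function* will mean a smooth, compactly supported $F(\mathbf y,G)$ with $|F|\le1$. The operator $D$ acts on $G$. Put

$$C_0=16\sup\kappa,\qquad a_l=(C_0ln/\tau)^{l/2},\qquad a_0=1.$$

**LEMMA 2.** *Let $\mathbf X=\mathbf y\delta^T+Z\Delta^{1/2}$, where $Z$ is standard Gaussian and independent of $\mathbf y$, and $E\|\mathbf y\|^2=n$. Suppose that $\Delta>0$, $\Delta+\delta\delta^T\le I$ and $\operatorname{tr}\Delta^2\ge\tau-3$. For a test function $F$, define*

$$r_l=E\operatorname{tr}D^lF,\quad c_l=E[\mathbf y^T(D^lF)\mathbf y],\quad v_l=E[\mathbf X^T(D^lF)\mathbf y],\quad M_l=E[\mathbf X^T(D^lF)\mathbf X].$$

*If $1\le l\le\tau/(160n)$, then*

$$|r_l|\le a_l,\qquad |c_l|\le\sqrt n\,a_l,\qquad \|v_l\|\le3\sqrt n\,a_l,\qquad \|M_l\|\le9\sqrt n\,a_l.$$

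*Proof.* Work in an eigenbasis of $\Delta$, with eigenvalues $\lambda_j$. The columns of $\mathbf X$ are then independent given $\mathbf y$. Give column $j$ the weight $\lambda_j^2\le1$. Any set of columns of total weight $w$ can be divided into $l$ blocks, each of weight at least $w/l-1$: assign each column in turn to the lightest block.

First divide all columns into three groups of weight at least $\tau/4$. Any one group can be divided into $l$ blocks of weight at least $\tau/(8l)\ge20n$. Conditionally on $\mathbf y$, Lemma 1 gives independent matrices $\rho_1,\ldots,\rho_l$ for these blocks. The matrix $G$ is the sum of the Gram matrices of the blocks and of the remaining columns. Applying (6) to one block at a time therefore gives

$$E'[D^lF]=E'[F\rho_1\cdots\rho_l],\tag{7}$$

where $E'$ conditions on $\mathbf y$ and on the other two groups.

Put $\omega=C_0l/\tau$. By (6), $E'\{\operatorname{tr}(\rho_iA)\}^2\le\omega\|A\|_F^2$. Summing over coordinates gives $E'\|\rho_ix\|^2\le n\omega\|x\|^2$. By independence, for fixed $x$ and $x'$,

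$$E'(x^T\rho_1\cdots\rho_lx')^2\le n^{-1}a_l^2\|x\|^2\|x'\|^2,\qquad E'\{\operatorname{tr}(\rho_1\cdots\rho_l)\}^2\le a_l^2.$$

This proves the bounds on $r_l$ and $c_l$.

For unit vectors $f,g\in\mathbb R^p$, write $f=f_1+f_2+f_3$ and $g=g_1+g_2+g_3$ according to the three groups. To bound $f_i^TM_lg_j$, apply (7) with a group other than $i$ and $j$. The result is at most

$$n^{-1/2}a_l\,E[\|\mathbf Xf_i\|\,\|\mathbf Xg_j\|]\le\sqrt n\,a_l.$$

There are nine such terms. The same argument for $f^Tv_l$ has three terms. ∎

### B. Proofs of Theorem 1 and the corollaries.

*Proof of Theorem 1.* If $h_d=0$, then $\theta_d=\theta$. Assume that $h_d>0$.

*Step 1: a path between the models.* Apply Gram–Schmidt to $\delta,\Sigma\delta,\ldots$ to obtain a basis $w_1,\ldots,w_u$ of $\mathcal E$. In this basis, the restriction of $\Delta$ is tridiagonal. Its off-diagonal entries $b_1,\ldots,b_{u-1}$ lie in $(0,1]$, and

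$$h_d=\|\delta\|^2b_1^2\cdots b_d^2.$$

Put $\dot\Delta=b_d(w_dw_{d+1}^T+w_{d+1}w_d^T)$. For $0\le t\le1$, let

$$\Delta_t=\Delta-(1-t)\dot\Delta,\qquad \Sigma_t=\Delta_t+\delta\delta^T=t\Sigma+(1-t)(P\Sigma P+Q\Sigma Q).$$

Write $E_t$ for expectation under $(1,\delta,\Sigma_t)$. This path runs from $\theta_d$ to $\theta$, and $0<\Delta_t\le\Sigma_t\le I$. Moreover,

$$\operatorname{tr}\Sigma_t^2=\tau-2(1-t^2)b_d^2\ge\tau-2.$$

Eigenvalue interlacing gives $\operatorname{tr}\Delta_t^2\ge\tau-3$, so Lemma 2 applies at every $t$.

Let $m_j(t)=\delta^T\Delta_t^j\delta$. Expand the power of the tridiagonal matrix as a sum over closed walks of length $j$ starting at index one. There are at most $3^j$ walks. A walk whose weight depends on $t$ crosses each of the first $d$ edges at least twice. Consequently,

$$m_j'=0\quad(j<2d),\qquad m_{2d}'(t)=2th_d,\qquad |m_j'|\le j3^jh_d\le6^jh_d.\tag{8}$$

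*Step 2: an expansion along the path.* Fix a test function $F$, and use the notation of Lemma 2 under $E_t$. The Gaussian heat equation, (5) and $\operatorname{tr}\dot\Delta=0$ give

$$2\frac d{dt}E_tF=\sum_{i,j,k}\dot\Delta_{jk}\,E_t\frac{\partial^2F}{\partial X_{ij}\partial X_{ik}}=r_1\operatorname{tr}\dot\Delta+\operatorname{tr}(\dot\Delta M_2)=\operatorname{tr}(\dot\Delta M_2).$$

Gaussian integration by parts states that

$$E_t[X_{ij}f]=\delta_jE_t[y_if]+\sum_k(\Delta_t)_{jk}E_t[\partial f/\partial X_{ik}].$$

Apply it to the left factor $\mathbf X^T$ in $v_l$ and $M_l$, and use (5). This yields

$$v_l=c_l\delta+\Delta_tv_{l+1},\qquad M_l=\delta v_l^T+r_l\Delta_t+\Delta_tM_{l+1}.$$

Iterate both relations up to an integer $K\ge2$. In $\operatorname{tr}(\dot\Delta M_2)$, the coefficient of $c_l$ is

$$\sum_{j=2}^l\delta^T\Delta_t^{l-j}\dot\Delta\Delta_t^{j-2}\delta=m_{l-1}'(t).$$

Hence

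$$2\frac d{dt}E_tF=\sum_{l=2}^K\big\{m_{l-1}'(t)\,c_l+\operatorname{tr}(\dot\Delta\Delta_t^{l-1})\,r_l\big\}+\mathcal R,\tag{9}$$

where

$$\mathcal R=\sum_{j=2}^Kv_{K+1}^T\Delta_t^{K+1-j}\dot\Delta\Delta_t^{j-2}\delta+\operatorname{tr}(\dot\Delta\Delta_t^{K-1}M_{K+1}).$$

*Step 3: bounding the terms.* Choose $c_0\le1/160$ with $eC_0c_0\le1/144$, and set $K+1=\lfloor c_0\tau/n\rfloor$. For $0\le l\le K$,

$$a_{l+1}/a_l\le\{eC_0(l+1)n/\tau\}^{1/2}\le1/12.$$

If the constant in the theorem is large enough, then $K\ge\max(2,\log n)$. The matrix $\dot\Delta$ has rank two and norm at most one, and $\|\delta\|\le1$. Lemma 2 therefore gives

$$|\mathcal R|\le CK\sqrt n\,12^{-K}\le C'/K\le C''n/\tau.$$

The terms containing $r_l$ sum to at most $4a_2=8C_0n/\tau$ in absolute value. By (8), the terms containing $c_l$ vanish for $l\le2d$. The others sum to at most

$$\sqrt n\,h_d\sum_{l=2d+1}^K6^{l-1}a_l\le2\cdot6^{2d}\sqrt n\,h_d\,a_{2d+1}.$$

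Integrating (9) over $t$ and taking the supremum over $F$ proves (3). ∎

For later use, we keep the term $l=2d+1$ separate. If $2d+1\le K$, the same bounds give

$$\Big|\frac d{dt}E_tF-th_dc_{2d+1}\Big|\le Cn/\tau+6^{2d+1}\sqrt n\,h_d\,a_{2d+2}.\tag{10}$$

*Proof of Corollary 1.* Diagonalize $\Delta$ and write $X=(X_1,X_2)$, where $X_1$ corresponds to the $r$ largest eigenvalues. The two parts are independent given $Y$. Let $\delta_2$ and $\Delta_2$ be the parameters of $X_2$.

By interlacing, $\|\Delta_2\|\le\|\Psi\|$, and all but at most one eigenvalue of $\Delta_2$ are at least $\lambda_{\min}(\Psi)$. Also

$$\|\delta_2\|^2\le\|\Psi\|\,\delta^T\Delta^{-1}\delta=\|\Psi\|\,R^2/(1-R^2).$$

After rescaling by a constant, the regression of $Y$ on $X_2$ thus satisfies Theorem 1 with $\tau\asymp p$. Since $h_d\le1$, the bound (3) tends to zero under either (a) or (b).

Replace the law of $(Y,X_2)$ by its truncation. Keep the law of $X_1$ given $Y$, and keep the conditional independence. Call the resulting parameter $\theta'$. The direct sum of $\mathbb R^r$ and the truncated envelope contains $\delta$ and is invariant under the new conditional covariance. Hence $u(\theta')\le r+d$.

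Finally, $G$ is the sum of the Gram matrices of the two parts. Adding the first one is the same Markov kernel in both models, so it cannot increase total variation. ∎

*Proof of Corollary 2.* The proof of Theorem 1 uses only the conditional normal law of $\mathbf X$ and $E\|\mathbf y\|^2=n$. It therefore covers the two-class model, whose truncation has the same class means and common covariance $P\Delta P+Q\Delta Q$.

In the probit model, the truncated latent regression is again of the form (1). Thresholding it at $y_0$ gives a probit model with envelope $\mathcal K_d$. Thresholding cannot increase total variation. ∎

### C. Proof of Theorem 2.

Write $Y=w^Tg$ and $X=Lg$, where $g$ is standard normal and $\|w\|=1$. Then $A=L^TL$ satisfies $\|A\|\le1$ and $\|A\|_F^2=\tau$. The statistic $\widehat\mu_j$ is the case $c=j+2$, $A_1=\cdots=A_{c-1}=A$ of the next lemma.

**LEMMA 3.** *Fix $c\ge2$, and let $g_1,\ldots,g_n$ be independent standard normal vectors, with $n\ge2c$. Let $A_1,\ldots,A_c$ be symmetric, with $\|A_a\|\le1$, $\|A_a\|_F^2\le s$ and $A_c=ww^T$ for a unit vector $w$. Put*

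$$U=\frac1{(n)_c}\sum^*_{i_1,\ldots,i_c}\operatorname{tr}\prod_{a=1}^c(g_{i_a}g_{i_a}^TA_a).$$

*Then*

$$\operatorname{Var}U\le C_c\Big(\sum_{j=1}^{c-1}\frac{s^{j-1}}{n^j}+\frac1{n^c}\prod_{a=1}^{c-1}\|A_a\|_F^2\Big).\tag{11}$$

*Suppose further that $A_1=\cdots=A_{c-1}=A$, that $\|A\|_F^2=\tau$, and that $n\to\infty$ and $\tau/n\to\infty$. Then $\operatorname{Var}U\sim2\tau^{c-1}/n^c$, and the standardized $U$ is asymptotically $N(0,1)$.*

*Proof.* Write each $gg^T$ as $I+(gg^T-I)$ and expand. A term with $j\ge1$ centered factors has kernel

$$\operatorname{tr}\prod_{a=1}^j\{(g_{i_a}g_{i_a}^T-I)B_a\}.$$

The $B_a$ are products of cyclically consecutive matrices among $A_1,\ldots,A_c$. All have squared Frobenius norm at most $s$, and the one containing $A_c$ has Frobenius norm at most one.

This kernel is a Wick polynomial of degree $2j$, with second moment at most $(2j)!\prod_a\|B_a\|_F^2$. Kernels with different index sets are uncorrelated. Their average therefore has second moment at most $C_cn^{-j}\prod_a\|B_a\|_F^2$, which proves (11).

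Under the further assumptions, the terms with $j<c$ are negligible. The term with $j=c$ is $I_{2c}(f^\circ)/(n)_c$. Here $f^\circ$ is the restriction to distinct $i_2,i_4,\ldots,i_{2c}$ of the tensor

$$f\{(i_1,k_1),\ldots,(i_{2c},k_{2c})\}=\prod_{a=1}^c1\{i_{2a-1}=i_{2a}\}\,(A_a)_{k_{2a}k_{2a+1}},\qquad k_{2c+1}=k_1.$$

We have $\|f\|^2=n^c\tau^{c-1}$ and $\|f-f^\circ\|^2=O(\|f\|^2/n)$, so we may replace $f^\circ$ by $f$. Represent $f$ by a cycle on its $2c$ slots. The edges alternate between $I_n$ and the $A_a$, and exactly one edge is $ww^T$.

The inner product $\langle f,\pi f\rangle$ is a product of traces, one for each loop formed by superposing the two diagrams. Each trace is bounded by the product of the Frobenius norms of its matrices. If a loop has length at least four, one matrix other than $ww^T$ can instead be bounded in operator norm. This gains a factor $\min(n,\tau)^{-1/2}$. A loop pairing $A$ with $ww^T$ also gains this factor.

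Thus only the symmetries of the labeled cycle contribute to leading order. They are the identity and the reflection fixing the edge $ww^T$. It follows that $EI_{2c}(f)^2\sim2\|f\|^2$.

Finally, divide the slots into two nonempty sets and view $f$ as a matrix. Its operator norm is the product of the operator norms of the cut edges and the Frobenius norms of the uncut edges. At least two edges are cut, so this norm is at most $\min(n,\tau)^{-1/2}\|f\|$. Each contraction in (F4) is an average of products of two such matrices. It therefore has norm $o(\|f\|^2)$, and (F4) applies. ∎

*Proof of part (a).* Moving each root of a monic polynomial to its nearest point in $[0,1]$ cannot increase its modulus on $[0,1]$. Hence $\mathcal H_d(\mu)=h_d$. Since $q_{2d}=1$ and $\sum_j|q_j|\le4^d$,

$$\big|\mathcal H_d(\widehat\mu)-h_d-(\widehat\mu_{2d}-\mu_{2d})\big|\le4^d\max_{j<2d}|\widehat\mu_j-\mu_j|.$$

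Put $s_n^2=2\tau^{2d+1}/n^{2d+2}$, so that $\xi_d=h_d/s_n$. By Lemma 3, the right side is $o_P(s_n)$, and $\{\mathcal H_d(\widehat\mu)-h_d\}/s_n\to N(0,1)$ in law.

Also $EG_{12}^2=\tau$ and $EG_{12}^4\le9\tau^2$, so $\operatorname{Var}\widehat\tau\le18\tau^2/n$. Thus $\widehat\tau/\tau$ and $\widehat\sigma_Y^2$ tend to one in probability, and (a) follows. ∎

*Proof of part (b).* Pass to a subsequence on which $\xi_d\to\xi\in[0,\infty]$. The case $\xi=\infty$ is trivial, and $\xi=0$ follows from Theorem 1. Assume that $0<\xi<\infty$.

We use the path from Section B. Any choice $t=t_n$ gives a regular sequence, so the conclusions of Lemma 3 hold uniformly in $t$. All error terms below are uniform in $t$ and in the test function $F$.

*Step 1: an approximate score.* Let $l=2d+1$ and $J=\lfloor\sqrt{\tau/n}\rfloor$. In an eigenbasis of $\Delta_t$, divide the columns into $J$ blocks of weight at least $(\tau-3)/J-1$. This weight is much larger than $n$. Let $\rho_1,\ldots,\rho_J$ be the matrices from Lemma 1, and set

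$$S_t=\frac1{(J)_l}\sum^*_{j_1,\ldots,j_l}\mathbf y^T\rho_{j_1}\cdots\rho_{j_l}\mathbf y.$$

Then $E_tS_t=0$. As in (7),

$$E_t[FS_t]=E_t[\mathbf y^T(D^lF)\mathbf y],\tag{12}$$

both for test functions and for polynomials.

*Step 2: its variance.* Given $\mathbf y$, the $\rho_j$ are independent and centered, and $S_t$ is affine in each. Its second moment can therefore only increase if we replace them, one at a time, by independent centered matrices with larger covariance. By (6), we may use symmetric Gaussian matrices satisfying

$$E\{\operatorname{tr}(\rho_jA)\}^2=\frac\omega2\|A+A^T\|_F^2,\qquad \omega=(1+o(1))J/\tau.$$

These matrices are orthogonally invariant, so we may take $\mathbf y=\|\mathbf y\|e_1$.

Two summands of $S_t$ are uncorrelated unless they use the same set of blocks. Represent a summand by a path with $l$ edges, whose end indices equal one and whose $l-1$ interior indices are summed. Wick's formula gives

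$$E_t(S_t^2\mid\mathbf y)\le\|\mathbf y\|^4\frac{\omega^l}{(J)_l}\sum n^{\nu}.$$

The sum runs over the $2^ll!$ ways to glue the edges of one path to those of the other. The exponent $\nu$ counts the resulting vertex classes that contain no endpoint.

Every class meets both paths, so $\nu\le l-1$. Equality requires a one-to-one identification of the interior vertices. The gluing must then be one of the two isomorphisms between the paths. Since $J\to\infty$ and $E\|\mathbf y\|^4\sim n^2$,

$$E_tS_t^2\le(2+o(1))\,n^{l+1}/\tau^l=(4+o(1))/s_n^2.\tag{13}$$

*Step 3: identification of the score.* Apply (12) to $F=\widehat\mu_{2d}$. Each monomial of (4) is a path with $l$ distinct edges. A term of $\mathbf y^TD^l\mathbf y$ annihilates it unless that term traverses the path forward or backward. Hence

$$E_t[\widehat\mu_{2d}S_t]=\frac2{(n)_{l+1}}\sum^*_{i_0,\ldots,i_l}E[y_{i_0}^2y_{i_l}^2]=2.$$

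Let $Z_t=(\widehat\mu_{2d}-E_t\widehat\mu_{2d})/s_n$. The last identity, (13) and Lemma 3 give

$$E_t(s_nS_t/2-Z_t)^2\le(1+o(1))-2+(1+o(1))=o(1).$$

The right side of (10) is $O(\sqrt{n/\tau})$, because $\xi_d$ is bounded. Therefore

$$\frac d{dt}E_tF=2t\xi\,E_t[FZ_t]+o(1).\tag{14}$$

*Step 4: the power bound.* Let $0\le F\le1$. Put $x_t=z_\alpha-\xi t^2$ and $\psi(t)=1-\Phi(x_t)$. The variable $Z_t$ is asymptotically normal with bounded second moment, so

$$E_t[FZ_t]\le E_t(Z_t-x_t)_++x_tE_tF=\Phi'(x_t)+x_t\{E_tF-\psi(t)\}+o(1).$$

Since $\psi'(t)=2t\xi\Phi'(x_t)$, equation (14) shows that $g(t)=E_tF-\psi(t)$ satisfies

$$g'(t)\le2t\xi x_t\,g(t)+o(1).$$

Gronwall's inequality gives

$$E_1F\le\Phi(\xi-z_\alpha)+C_{\xi,\alpha}(E_0F-\alpha)_++o(1).$$

Approximation in $L^1$ of the sum of the two laws extends this bound to all measurable $F(\mathbf y,G)$ with values in $[0,1]$.

Take $F$ to be the average of $\phi_n(\mathbf y,\mathbf XO)$ over $O$. Every sequence of rotations of $\theta_d$ is a regular null sequence, so $E_0F\le\alpha+o(1)$. Since $E_1F=\int\phi_n\,d\bar P_\theta$, part (b) follows. ∎

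### D. Proof of Theorem 3.

#### D.1. *Upper bound.*

Let $n\ge CN_d(k,p)$ with $C$ large. It suffices to find estimators $\widetilde\mu_0,\ldots,\widetilde\mu_{2d}$ whose errors are all below $4^{-d}\eta/2$ with probability at least $1-\alpha$. On that event, $|\mathcal H_j(\widetilde\mu)-h_j|<\eta/2$ for $1\le j\le d$. Select the first such $j$ with $\mathcal H_j(\widetilde\mu)<\eta/2$, or $d+1$ if there is none. This equals $u$, because $h_j\ge\eta$ for $j<u$ and $h_u=0$.

Put $\gamma'=2d/(2d+1)<\gamma$. There are three cases.

*Case 1: $k\ge p^\gamma$.* Use (4). By (11), each variance is at most

$$C_d\sum_{i=1}^{2d+2}p^{i-1}/n^i=O(1/C).$$

Chebyshev's inequality gives the required accuracy.

*Case 2: $p^{\gamma'}\le k<p^\gamma$.* Put $x=p^\gamma/k$, so that $n\ge Ck\log(ex)$. Fix a small $\epsilon>0$. From the first half of the sample, compute

$$\widehat\delta=\mathbf X^T\mathbf y/\|\mathbf y\|^2,\qquad S=\{j:|\widehat\delta_j|>\epsilon/\sqrt k\}.$$

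Given $\mathbf y$, we have $\widehat\delta\sim N(\delta,\Delta/\|\mathbf y\|^2)$. Condition on the event $\|\mathbf y\|^2\ge n/4$, whose probability tends to one as $C\to\infty$. Let $\mathcal A$ be the active set and $P_S$ the coordinate projection onto $S$. Then

$$E|S|\le k+2pe^{-n\epsilon^2/(8k)},\qquad \|\delta-P_S\delta\|\le\epsilon+\|(\widehat\delta-\delta)_{\mathcal A}\|.$$

The last norm has second moment at most $4k/n\le4/C$.

On the second half, compute (4) with the first Gram factor restricted to the predictors in $S$. Its conditional mean is $\delta^TP_S\Sigma^j\delta$, which differs from $\mu_j$ by at most $\|\delta-P_S\delta\|$. Apply (11) with $A_1=L^TP_SL$, for which $\|A_1\|_F^2\le|S|$. For every $j\le2d$, the conditional variance is at most

$$C_d\Big(\sum_{i=1}^{2d+1}\frac{p^{i-1}}{n^i}+\frac{|S|\,p^{2d}}{n^{2d+2}}\Big).$$

The sum is $O(1/C)$, since $n\ge Cp^{\gamma'}$. If $C\epsilon^2/8\ge2d+2$, then

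$$p^{2d}E|S|\le k^{2d+2}+2(kx)^{2d+2}x^{-C\epsilon^2/8}\le3k^{2d+2}.$$

The remaining term therefore has expectation $O(1/C)$. Choosing first $\epsilon$ small and then $C$ large gives the required accuracy.

*Case 3: $k<p^{\gamma'}$.* Now $n\ge C(\gamma-\gamma')k\log(ep)$. Fix $\epsilon>0$. By (F1) and a union bound, the following holds with probability at least $1-\alpha$ when $C$ is large. Every principal submatrix of size at most $3k+1$ of the sample second-moment matrix of $(Y,X)$ has error at most $\epsilon$ in operator norm.

Let $\mathcal T$ keep the $k$ entries of a vector that are largest in absolute value. As in the truncated power method (Yuan and Zhang (2013)), set

$$\widehat f_0=\mathcal T(\mathbf X^T\mathbf y/n),\qquad \widehat f_j=\mathcal T(\mathbf X^T\mathbf X\widehat f_{j-1}/n).$$

Each $f_j=\Sigma^j\delta$ lies in $\mathcal E$, so it is $k$-sparse, and $\|f_j\|\le1$. For any $k$-sparse $f$, we have $\|\mathcal Tz-f\|\le2\|(z-f)_B\|$, where $B$ is the union of the supports of $f$ and $\mathcal Tz$. The errors $\epsilon_j=\|\widehat f_j-f_j\|$ therefore satisfy

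$$\epsilon_0\le2\epsilon,\qquad \epsilon_j\le2\epsilon_{j-1}+2\epsilon(1+\epsilon_{j-1}).$$

For small $\epsilon$, the estimators $\widetilde\mu_j=\widehat f_0^T\widehat f_j$ have the required accuracy.

For fixed $d$, all three constructions take polynomial time. After halving the error tolerance, the minimum defining $\mathcal H_j$ can be taken over a fixed finite grid. ∎

#### D.2. *Lower bound.*

Put $k_*=\min(k,p^\gamma)$. If $p^\gamma<d+1$, then $N_d$ is bounded and the claim is trivial. Otherwise let

$$m=\lfloor k_*/(d+1)\rfloor,\qquad q=\lfloor p/\{(d+1)m\}\rfloor.$$

Then $m\ge k_*/(2d+2)$ and $mq\ge p/(2d+2)$.

*Step 1: two priors.* Form $d+1$ disjoint blocks of predictors, each consisting of $m$ groups of size $q$. In block $j$, draw a unit vector $v_j$ by choosing one coordinate uniformly from each group and assigning it the value $\pm m^{-1/2}$. All choices and signs are independent.

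For $\iota\in\{0,1\}$, generate each observation as

$$Y=\zeta_0,\qquad X^{(j)}=\frac{(\zeta_{j-1}+\zeta_j)v_j+\sqrt2\,g_j}{\sqrt6}\quad(j\le d),\qquad X^{(d+1)}=\frac{\iota\,\zeta_dv_{d+1}+\sqrt2\,g_{d+1}}{\sqrt6}.$$

The scalars $\zeta_j$ and vectors $g_j$ are independent standard normal. Any unused predictors are independent $N(0,1/3)$.

Given the $v_j$, we have $\delta=v_1/\sqrt6$ and $\Sigma=I/3+VBV^T/6$. Here $V$ has the orthonormal columns $v_j$, and $B$ is tridiagonal with diagonal $(2,\ldots,2,\iota)$ and off-diagonal $(1,\ldots,1,\iota)$. Thus $\Sigma\le I$, $\Delta\ge I/3$, $u=d+\iota$ and $h_{u-1}=6^{-2u+1}$. There are at most $(d+1)m\le k$ active predictors.

Both priors are therefore supported on $\Theta(p,k,d,\eta)$. It suffices to show that the two mixtures have total variation distance less than $1-2\alpha$ whenever $n\le cN_d$.

*Step 2: reduction to a chain.* Fix a small $\epsilon\in(0,1)$, and put $N=n/\epsilon$ and $r=\sqrt N$. Let $\boldsymbol\zeta_j\in\mathbb R^n$ collect the values of $\zeta_j$. Condition each $\boldsymbol\zeta_j$ on $\|\boldsymbol\zeta_j\|^2\le N$. By Markov's inequality, this changes each mixture by at most $(d+1)\epsilon$ in total variation.

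Define the independent vectors

$$x_{2j}=N^{-1/4}\boldsymbol\zeta_j,\qquad x_{2j+1}=N^{1/4}v_{j+1},\qquad 0\le j\le d.$$

Give the statistician $x_0$ and the matrices

$$W_i=x_{i-1}x_i^T+Z_i\quad(1\le i\le2d),\qquad W_{2d+1}=\iota\,x_{2d}x_{2d+1}^T+Z_{2d+1},$$

where the $Z_i$ are independent standard Gaussian matrices. The original data can be generated from these by transposing, adding, rescaling and supplying independent noise. It is enough to bound the distance in this larger experiment.

Let $S_i$ be the inner product of two independent copies of $x_i$. Put

$$w=\frac N{mq}e^{108N/m},\qquad w_i=\begin{cases}1,&i\text{ even},\\ w,&i\text{ odd}.\end{cases}$$

We claim that

$$|S_i|\le r,\qquad Ee^{\lambda S_i}\le e^{w_i\lambda^2}\quad\text{for }|\lambda|\le108r.\tag{15}$$

For even $i$, conditioning a standard normal vector on a centered ball decreases its radius stochastically. It therefore decreases the moment generating function of every linear form, which gives (15). For odd $i$,

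$$Ee^{\lambda S_i}=\Big[1+\frac{\cosh(\lambda r/m)-1}q\Big]^m,$$

and (15) follows from $\cosh z-1\le z^2e^{|z|}/2$.

We next check that $Nw^{2d+1}$ is small. Put $x=p^\gamma/k_*\ge1$, so that $N\le(c/\epsilon)k_*\log(ex)$. For small $c$, we have $108(2d+1)N/m\le\log(ex)$. Hence

$$Nw^{2d+1}\le C_d\Big\{\frac{c\log(ex)}{\epsilon x}\Big\}^{2d+2}ex\le C_d'(c/\epsilon)^{2d+2}.\tag{16}$$

Since $N\ge1$, this also makes $w$ small. We assume that $w\le1/216$.

*Step 3: loss of information along the chain.* Let $\nu_i$ be the conditional law of $x_i$ given $\mathcal F_i=\sigma(x_0,W_1,\ldots,W_i)$. Let $R$ denote the inner product of two independent draws from $\nu_i$. Define

$$H=\log(12/\epsilon^9),\qquad t_0=r,\qquad t_{i+1}=\min(r,\ 6w_{i+1}t_i+H+2),$$

and the events

$$\mathcal G_i=\Big\{\nu_i^{\otimes2}\big[e^{9w_{i+1}R^2}1\{|R|>t_i\}\big]\le\epsilon\Big\}.$$

The event $\mathcal G_0$ always holds. We show that, for $i<2d$,

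$$P(\mathcal G_{i+1}^c\mid\mathcal F_i)\le2\epsilon\quad\text{on }\mathcal G_i.\tag{17}$$

This is trivial if $t_{i+1}=r$, so suppose otherwise, and condition on $\mathcal F_i$. Let $\mathcal L$ be the likelihood ratio of $W_{i+1}$ against pure noise, averaged over $x_i\sim\nu_i$ and the prior of $x_{i+1}$. Put $f(s)=e^{9w_is^2}1\{|s|>t_{i+1}\}$, and note that $w_{i+2}=w_i$.

We use the standard second-moment identity for Gaussian shifts. Under pure noise, the likelihood ratios for means $M$ and $M'$ have product expectation $e^{\langle M,M'\rangle}$. Together with Bayes' formula, it gives

$$E\big[\mathcal L\,\nu_{i+1}^{\otimes2}(f)\mid\mathcal F_i\big]=E[e^{RS}f(S)],\tag{18}$$

where $S=S_{i+1}$ is independent of $R$. By Hölder's inequality, the cube of the right side is at most

$$Ee^{3RS}\cdot Ee^{27w_iS^2}\cdot P(|S|>t_{i+1}).$$

We bound these three factors in turn.

First, (15) and $\mathcal G_i$ give

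$$Ee^{3RS}\le Ee^{9w_{i+1}R^2}\le2e^{9w_{i+1}t_i^2}.$$

Second, for $0\le s\le r$, use Chernoff's bound with $\lambda=108w_is$. Since $w_iw_{i+1}=w\le1/216$, it gives $P(|S|>s)\le2e^{-54w_is^2}$. The same bound is trivial for $s>r$. Integrating yields $Ee^{27w_iS^2}\le3$.

Third, use Chernoff's bound with $\lambda=3t_i+1\le4r$. Since $t_{i+1}\ge2w_{i+1}\lambda+H$, it gives

$$P(|S|>t_{i+1})\le2e^{-9w_{i+1}t_i^2-H}.$$

Thus (18) is at most $(12e^{-H})^{1/3}=\epsilon^3$. By Markov's inequality, $\mathcal L\,\nu_{i+1}^{\otimes2}(f)\le\epsilon^2$ except with probability $\epsilon$. Since $\mathcal L$ is the likelihood ratio of the true conditional law, $P(\mathcal L<\epsilon\mid\mathcal F_i)\le\epsilon$. These two statements prove (17).

*Step 4: the last link.* The law of $(x_0,W_1,\ldots,W_{2d})$ does not depend on $\iota$. By (17), $\mathcal G_{2d}$ has probability at least $1-4d\epsilon$. On this event, the conditional chi-square divergence of the law of $W_{2d+1}$ under $\iota=1$ from its law under $\iota=0$ is

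$$Ee^{RS_{2d+1}}-1\le Ee^{wR^2}-1\le e^{wt_{2d}^2}-1+\epsilon.$$

For even $i$, we have $t_{i+2}\le36wt_i+7(H+2)$. Since $36w\le1/6$, it follows that $t_{2d}\le(36w)^dr+9(H+2)$. Therefore

$$wt_{2d}^2\le2\cdot36^{2d}Nw^{2d+1}+162(H+2)^2w.$$

By (16), a sufficiently small $c$ makes the divergence at most $2\epsilon$. The two original mixtures then have total variation distance at most

$$2(d+1)\epsilon+4d\epsilon+\sqrt{2\epsilon}.$$

Choose $\epsilon$ to make this less than $1-2\alpha$, and then choose $c$. This completes the proof. ∎
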